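\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dc}{\Delta^{\circ}}
\newcommand{\tO}{\widetilde O}

\title{Universal Coding of Recurring Sources in Polynomial Time:\\ Individual Sequences, with and without Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence over $D$ symbols whose $R$ segments follow only $K$ distinct laws can be coded with regret
$\tO(KD+R)$. The known codes that achieve this take exponential time, while efficient codes relearn every
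segment and guarantee only $\tO(RD)$. We give a deterministic polynomial-time coder that pays for each law
once. Its regret is $\tO(K(D+R))$ when the boundaries are supplied and $\tO(KD+R\sqrt D)$ when they are
hidden. Both bounds hold on \emph{every individual sequence}, with no separation between the laws and no
knowledge of $K$ or $R$. The first allows the segments to be interleaved arbitrarily, and so gives regret
$\tO(KD)$ against all Markov chains with $K$ distinct transition rows. The coder stores its own past
forecasts and forces its residuals to obey polynomially many concentration inequalities.

Under the bipartite planted clique conjecture, the exponent in $R\sqrt D$ is optimal for hidden boundaries,
even for stochastic sources with two laws. Boundaries are therefore worth only a logarithmic factor to an
unrestricted coder, but up to a factor $\sqrt D$ to an efficient one. With supplied boundaries our bounds
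are optimal up to logarithms when $R\le D$ or $K=O(1)$, and conditionally optimal in the exponent when $K$
is polynomially larger than $\sqrt R$. The range in between remains open.
\end{abstract}

\section{Introduction}
A file, a sensor trace or a stream of documents often returns to statistics it has shown before. An ideal
compressor pays for the $D-1$ parameters of a law on its first appearance and afterwards only for naming it.
Shamir and Costello~\cite{sc} determined this redundancy for sources with repeating statistics. A mixture
over all segmentations attains the rate, as does an experts algorithm with long-term memory~\cite{bw} run on
a grid of laws. The first takes time exponential in the number of segments, the second time exponential in
the alphabet size. To our knowledge, the best logarithmic-regret guarantee in polynomial time is still the
$O(RD\log T)$ of piecewise-stationary coding~\cite{willems,sm,gll}, which gains nothing from recurrence.

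Assos, Brahmbhatt and Hazan~\cite{abh} recently studied the same gap, $\tO(KD+R)$ against $\tO(RD)$, in
online convex optimization. They proved a conditional barrier at $R\sqrt D$. They ask for the optimal
polynomial-time regret, and for the structure that lets recurrence be exploited efficiently. We answer the
first question for the logarithmic loss. For the second, we show that knowing the boundaries is enough to
pass the barrier.

Our coder neither clusters segments nor fits the recurring laws. It chooses forecasts so that the actual
sequence passes a list of checks that a sample from those forecasts would pass. Its regret against a law
$\theta$ is then a negative drift plus a fluctuation. The difficulty is to control the fluctuation for
exponentially many laws and sets of rounds with only polynomially many checks. We do this by splitting it at
the past forecast nearest to $\theta$.

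\paragraph{What is proved.}
One polynomial-time coder has regret $\tO(K(D+R))$ with supplied boundaries or labels
(Theorem~\ref{thm:lab}) and $\tO(KD+R\sqrt D)$ without them (Theorem~\ref{thm:hid}). The term $KD$ is
necessary for every coder. The exponent of $\sqrt D$ is conditionally necessary for efficient coders, both
with two laws and hidden boundaries and with many laws and supplied boundaries (Theorem~\ref{thm:hard}).

\paragraph{What is not proved.}
We do not recover the sharp constants of~\cite{sc}: our bounds carry a factor $\log^6(DT)$. The running time
is a large polynomial. The computational lower bounds rest on a conjecture.

\section{Setup}\label{sec:setup}
The alphabet is $[D]$ and the known horizon is $T$, with $D,T\ge2$. The notation $\tO$ hides powers of
$\ln(DT)$. An efficient algorithm runs in time polynomial in $D$ and $T$.

\begin{definition}[Coder and regret]
In round $t$ a \emph{coder} outputs a distribution $\bar p_t$ on $[D]$ and then sees a symbol $x_t$. Its
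regret against distributions $\theta_1,\dots,\theta_T$ is
\[
\Reg=\sum_{t=1}^T\ln\frac{\theta_t(x_t)}{\bar p_t(x_t)}.
\]
The comparator $(\theta_t)$ takes at most $K$ distinct values, called \emph{laws}, and may be chosen in
hindsight. The \emph{source} defined by a comparator draws $x_t\sim\theta_t$ independently. The expected
regret on that source is the \emph{redundancy}.
\end{definition}

\begin{definition}[Information about boundaries]
With \emph{hidden boundaries}, $[T]$ splits into at most $R$ intervals on each of which $\theta_t$ is
constant, and the coder is not told the intervals. In the \emph{labelled} model the coder sees a label $c_t$
before round $t$, at most $R$ labels occur, and $\theta_t$ depends only on $c_t$. We number labels by first
appearance, so $c_t\in[T]$. \emph{Supplied boundaries} are the special case in which each label occupies an
interval.
\end{definition}

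\begin{proposition}[Statistical benchmark, standard]\label{prop:stat}
Let $2\le K\le R$ and $T\ge\max\{KD,R\}$. Without a limit on computation, regret $O((KD+R)\ln T)$ is
attainable with hidden boundaries. Every coder has worst-case regret $\Omega(KD+R)$, even with supplied
boundaries.
\end{proposition}

\paragraph{The hardness assumption.}
Our upper bounds are unconditional. The computational lower bounds use the following conjecture of Brennan
and Bresler~\cite{bb}.
\begin{quote}
\textbf{Bipartite planted clique (BPC).} Let $n$ and $d$ be polynomially related, and let $k=o(\sqrt n)$ and
$\kappa=o(\sqrt d)$. Under $H_0$, an $n\times d$ matrix has independent fair bits. Under $H_1$, a uniformly
random $k\times\kappa$ submatrix of it is overwritten with ones. No randomized polynomial-time test has both
error probabilities tending to zero.
\end{quote}

We write $\Dc$ for the set of distributions with all entries at least $1/(DT)$, and
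$h(p,q)=\|\sqrt p-\sqrt q\|_2$ for the Hellinger distance, so $h^2\le2$. Matrix norms are operator norms.

\section{The forecasting primitive}\label{sec:prim}
In round $t$ the coder builds a list of \emph{forecasts} in $\Dc$ and outputs their mean $\bar p_t$. We write
$\E_t$ for the average over a forecast $p$ in this list. No randomness is involved.

\begin{definition}[Probe]
A \emph{probe} is a sequence of matrix-valued maps $g_t(p,x)$ on $\Dc\times[D]$ with $\|g_t(p,x)\|\le B$.
The shape and the bound $B$ are fixed in advance; scalars and vectors are allowed. The map $g_t$ may depend
on $c_t$ and on all earlier labels, symbols and forecasts, and must be efficiently computable. Its
\emph{residual} and \emph{variance} are
\begin{align*}
\res(g)&=\sum_t\E_t\Big[g_t(p,x_t)-\sum_xp(x)g_t(p,x)\Big],\\
\sigma^2(g)&=\max\Big\{\Big\|\sum_t\E_t\sum_xp(x)\,g_tg_t^{\top}\Big\|,\
\Big\|\sum_t\E_t\sum_xp(x)\,g_t^{\top}g_t\Big\|\Big\}.
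\end{align*}
For any function $g$, we write $\res_J(g)$ for the same sum restricted to $t\in J$.
\end{definition}

\begin{lemma}[Enforced Bernstein inequality]\label{lem:bern}
Fix a family of probes whose number and dimensions are polynomial in $D$ and $T$. There is a deterministic
efficient rule producing $n_\star=\lceil4T^2\ln D\rceil$ forecasts per round such that, on every sequence,
every probe satisfies
\begin{equation}\label{eq:bern}
\|\res(g)\|\le3\sigma(g)\sqrt L+2BL .
\end{equation}
Here $L=C_0\lceil\ln(DT)\rceil$, and $C_0$ is any sufficiently large integer, depending only on the
polynomial bounds.
\end{lemma}
We take $C_0$ large enough that $L\ge\log_2(DT)+3$.

\section{Recognition and estimation from past forecasts}\label{sec:lib}
The \emph{library} $\mathcal L_t$ consists of the uniform distribution and all forecasts from rounds before
$t$. Entries are never changed or removed. There are at most $1+Tn_\star$ of them, so probes can be indexed
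in advance by library positions.

Let $\mathcal V=\{2^{-j}:0\le j\le\log_2(DT)\}$ be the set of \emph{levels}. For $p\in\Dc$, let $\lev(p,x)$
be the level $v$ with $v/2<p(x)\le v$, and put $\chi_v(p,x)=\one[\lev(p,x)=v]$. For $q\in\Dc$ define the
clipped log-ratio
\[
\psi_q(p,x)=\ln\frac{\max\{q(x),\ \lev(p,x)/16\}}{p(x)} .
\]
Clipping in this way keeps the negative drift of the log-ratio. It also makes the difference of two
log-ratios depend on $p$ only through its levels.

\begin{lemma}[Clipped log-ratios]\label{lem:clip}
Let $p,q,\theta\in\Dc$.
\begin{enumerate}
\item[(a)] $\ln(\theta(x)/p(x))\le\psi_\theta(p,x)$ and $\sum_xp(x)\psi_\theta(p,x)\le-h^2(p,\theta)$.
\item[(b)] $|\psi_q(p,x)|\le L$ and $\sum_xp(x)\psi_q(p,x)^2\le64h^2(p,q)$.
\item[(c)] $\psi_\theta(p,x)-\psi_q(p,x)=\sum_{v}\chi_v(p,x)f_v(x)$ for vectors $f_v\in\mathbb R^D$ that do
not depend on $p$ and satisfy $\|f_v\|_\infty\le L$ and $v\|f_v\|_2^2\le64h^2(q,\theta)$.
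\end{enumerate}
\end{lemma}

For a set $J$ of rounds and a level $v$, define the \emph{residual vector} $r_{J,v}\in\mathbb R^D$ by
\[
r_{J,v}(y)=\sum_{t\in J}\E_t\big[\chi_v(p,y)\,(\one[x_t=y]-p(y))\big].
\]
Jensen's inequality and Lemma~\ref{lem:clip}(a,c) give, for all $\theta,q\in\Dc$ and $I\subseteq[T]$,
\begin{equation}\label{eq:split}
\sum_{t\in I}\ln\frac{\theta(x_t)}{\bar p_t(x_t)}
\le-\sum_{t\in I}\E_t\,h^2(p,\theta)
+\underbrace{\res_I(\psi_q)}_{\text{recognition}}
+\underbrace{\sum_{v\in\mathcal V}\langle f_v,r_{I,v}\rangle}_{\text{estimation}} .
\end{equation}
If $q$ is in the library, the recognition term can be probed directly. In the estimation term the unknown
law enters only through the vectors $f_v$, so it suffices to keep the residual vectors short.

\begin{definition}[The coder]\label{def:coder}
A \emph{window} is an interval of rounds, or the set of rounds in an interval that carry one fixed label. A
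\emph{dyadic interval} is a set $\{j\ell+1,\dots,(j+1)\ell\}\subseteq[T]$ with $\ell$ a power of two. For an
interval $H$ and a power of two $\ell\le T$, let $U_{H,\ell}$ consist of the rounds $t\in H$ at which $c_t$
makes its $i$th appearance within $H$ for some $\ell\le i<2\ell$.

The coder runs Lemma~\ref{lem:bern} with the following probes, for every level $v$. Each probe is zero
outside the stated rounds.
\begin{enumerate}
\item[(P1)] For each library position and each window: $\psi_q$, where $q$ is the entry in that position, on
the rounds of the window at which $q$ is already stored. Here $B=L$.
\item[(P2)] On each dyadic interval: the scalar $\chi_v$, the scalars $\chi_v\one[x=y]$ for $y\in[D]$, and
the vector $\chi_ve_x$. Here $B=1$.
\item[(P3)] For dyadic intervals $J,J'$ of equal length $\ell$, with $J$ before $J'$: the scalar
$\chi_v(p,x)\,r_{J,v}(x)$ on $J'$, with $B=5L\ell v\sqrt D$. If $\|r_{J,v}\|_\infty>B$, the probe is zero.
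\item[(P4)] In the labelled model, on each $U_{H,\ell}$: the scalar $\chi_v$ and the $T\times D$ matrix
$\chi_ve_{c_t}e_x^{\top}$. Here $B=1$.
\end{enumerate}
\end{definition}
There are polynomially many probes, and none depends on $K$ or $R$. Call a set $I$ of rounds
\emph{$W$-balanced} if
\[
\langle f,r_{I,v}\rangle\le\sqrt{v|I|W}\,\|f\|_2+W\|f\|_\infty
\qquad\text{for all }v\in\mathcal V,\ f\in\mathbb R^D .
\]

\begin{lemma}[Balance]\label{lem:bal}
On every sequence, the coder ensures the following.
\begin{enumerate}
\item[(a)] Every union of at most $b$ intervals is $50L^3(D+b\sqrt D)$-balanced.
\item[(b)] In the labelled model, for every interval $H$ and every set $\mathcal C$ of labels, the set
$\{t\in H:c_t\in\mathcal C\}$ is $50L^3(D+R)$-balanced.
\end{enumerate}
\end{lemma}

Now take $q$ in \eqref{eq:split} to be a library entry nearest to $\theta$. As long as no new forecast is
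much closer, the negative drift pays for the error of $q$. A much closer forecast enters the library and
takes over the role of $q$, which can happen only logarithmically often. This gives the next lemma.

\begin{lemma}[The cost of one law]\label{lem:one}
Let $S\subseteq[T]$ and $b\ge1$. Suppose that for every interval $H$, the set $S\cap H$ is $W$-balanced and
is a disjoint union of at most $b$ windows. Then for every $\theta\in\Dc$,
\[
\sum_{t\in S}\ln\frac{\theta(x_t)}{\bar p_t(x_t)}=O\big(L^3(b+W)\big).
\]
\end{lemma}

\section{The regret bounds and their tightness}\label{sec:main}
\begin{theorem}[Labels or supplied boundaries]\label{thm:lab}
In the labelled model, on every sequence of labels and symbols, the coder satisfies
\[
\Reg=O\big(K(D+R)\ln^6(DT)\big)
\]
against every comparator with $K$ laws, simultaneously for all $K$.
\end{theorem}

\begin{theorem}[Hidden boundaries]\label{thm:hid}
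On every sequence, the coder satisfies
\[
\Reg=O\big((KD+R\sqrt D)\ln^6(DT)\big)
\]
against every comparator with $R$ segments and $K$ laws, simultaneously for all $R$ and $K$.
\end{theorem}

With supplied boundaries both theorems apply, so the regret is $\tO(KD+R\min\{K,\sqrt D\})$. Labels may also
be computed from the past. Taking $c_t=x_{t-1}$, with $x_0$ fixed, gives the following.

\begin{corollary}[Class-based Markov models]
An efficient coder has regret $\tO(KD)$, on every sequence, against all first-order Markov chains on $[D]$
whose transition matrix has at most $K$ distinct rows.
\end{corollary}
Up to logarithms this is the number of parameters. Coding each context separately gives $\tO(D^2)$.

\subsection{The square-root barrier}
\begin{theorem}[Conditional lower bounds]\label{thm:hard}
Assume BPC. Fix rationals $a>0$ and $\delta\in(0,1/2)$, and let $D=2d$ and $R=\lceil D^a\rceil$. For each
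class below, no randomized efficient coder has redundancy at most $RD^{1/2-\delta}$ on every source in the
class for all large $d$:
\begin{enumerate}
\item[(i)] hidden boundaries, $K=2$, at most $R$ segments, and $T=R^3d$;
\item[(ii)] supplied boundaries, $K=\lceil R^{1/2+\delta}\rceil$, and $R$ segments of length $d$.
\end{enumerate}
\end{theorem}

Since $a$ is arbitrary, part (i) excludes every guarantee of the form
$\mathrm{poly}(K,D)+\tO(RD^{1/2-\delta})$. Together with Proposition~\ref{prop:stat}, it shows that neither
term in Theorem~\ref{thm:hid} can be improved by a power of $D$. Part (ii) shows that the term $KR$ in
Theorem~\ref{thm:lab} cannot be replaced by $R$. The case $K=2$, $R=D$, with $T$ as in (i), displays the
value of boundaries:
\begin{center}
\begin{tabular}{lcc}
\hline
 & supplied boundaries & hidden boundaries\\
\hline
unrestricted computation & $\widetilde\Theta(D)$ & $\widetilde\Theta(D)$\\
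efficient, relearning each segment & $\tO(D^2)$ & $\tO(D^2)$\\
efficient, this paper & $\widetilde\Theta(D)$ & $\tO(D^{3/2})$, optimal exponent under BPC\\
\hline
\end{tabular}
\end{center}

\section{Related work and differences}\label{sec:related}
The closest works are~\cite{sc}, which gives the statistical limit for repeating sources, and~\cite{abh},
which identifies the exponent $1/2$ as a barrier under hypergraph planted clique assumptions. The lower bound
of~\cite{abh} is stated for online convex optimization. Theorem~\ref{thm:hard} proves one for memoryless
sources, and Theorem~\ref{thm:hid} supplies the matching algorithm.

Long-term memory over an explicit list of experts is efficient~\cite{bw,kaw,rh}, but a list covering the
simplex is exponentially long. Herbster, Pasteris and Tse~\cite{hpt} use matrix methods to handle kernel
classes, with regret of order $\sqrt T$. The Forget-me-not process~\cite{fmn} keeps a pool of fitted models;
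we know of no bound for it that removes the per-segment parameter cost. Lou~\cite{lou} separates recognition
cost from estimation cost for an append-only library, assuming separated stochastic regimes and supplied
boundaries. We use the same division of costs in \eqref{eq:split}, with a library of forecasts and without
those assumptions. Class-based Markov models go back to~\cite{brown}, and efficient clustering of their
states has been analysed for stochastic data~\cite{spy}.

Lemma~\ref{lem:bern} assembles known ideas. Choosing forecasts so that a supermartingale cannot grow is
defensive forecasting~\cite{vts,ckzv}. Distributions over forecasts replace fixed points in~\cite{fh,evi}.
The trace-exponential potential comes from matrix concentration~\cite{tropp} and was used for online matrix
prediction in~\cite{frs}. Deriving loss bounds from indistinguishability is the approach of~\cite{oi}. The
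entrywise bound on a Gram matrix in Lemma~\ref{lem:bal}(a), and its link to planted cliques, are familiar
from sparse PCA~\cite{br}. Our reduction clones bits in the manner of~\cite{bbh}. What is new in the upper
bounds is the clipped split \eqref{eq:split} at a past forecast, which lets polynomially many probes certify
logarithmic regret against the whole comparator class.

\section{Limitations and scope}\label{sec:scope}
Theorem~\ref{thm:hard}(i) uses a horizon polynomially larger than $R$. It establishes optimality among
guarantees that depend only polylogarithmically on $T$, and leaves room for better bounds at short horizons.
With supplied boundaries we do not determine the efficient regret when $R\gg D$ and $1\ll K\ll\sqrt R$.
Finally, Lemma~\ref{lem:clip} uses the coordinate structure of the simplex, and we claim nothing for general
exp-concave losses.

\appendix
\section{Proofs}

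\begin{proof}[Proof of Proposition~\ref{prop:stat}]
There are at most $(TK)^R$ ways to segment $[T]$ and assign the segments to $K$ classes. For each, code every
class with Laplace's rule, at regret at most $D\ln(T+1)$ per class. The uniform mixture of these codes gives
the upper bound.

For the lower bound, first fix $R$ segments and fill each with one repeated symbol, $1$ or $2$. Each of these
$2^R$ sequences has probability one under a comparator with two laws, so one of them forces regret $R\ln2$.

Next form $d=\lfloor D/2\rfloor$ disjoint pairs of symbols, and fix $K$ segments of length at least $d$. For
each segment choose one symbol from every pair by a fair coin, and let its law be uniform on the chosen
symbols. A pair appears in a segment with probability at least $1-1/e$, and then reveals its coin. The
average redundancy is at least the mutual information between the coins and the sequence, which is at least
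$(1-1/e)Kd\ln2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
We use two published results.
\begin{itemize}
\item For a fixed symmetric matrix $A$ and a random symmetric matrix $Z$, Lieb's theorem gives
$\E\tr\exp(A+Z)\le\tr\exp(A+\ln\E e^Z)$ \cite[Corollary~3.3]{tropp}.
\item Over $n$ steps with arbitrary gain vectors in $[0,G]^D$, tuned exponential weights has average regret
at most $G\sqrt{\ln D/(2n)}$ \cite[Theorem~2.2]{cbl}.
\end{itemize}
We also use that $\tr\exp$ is convex and monotone in the semidefinite order, and that $\ln$ is operator
monotone.

\emph{Step 1: the potential.}
For a matrix $g$ let $\widehat g=\left(\begin{smallmatrix}0&g\\g^\top&0\end{smallmatrix}\right)$. Then
$\lambda_{\max}(\widehat g)=\|g\|$ and $\widehat g^{\,2}=\mathrm{diag}(gg^\top,g^\top g)$. Let $\alpha$ range
over pairs of a probe $g$ and a rate $\eta\in\{2^{-j}/(2B):0\le j\le\lceil\log_2T\rceil\}$. Put
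\[
Z^\alpha_t(p,x)=\eta\Big(\widehat g_t(p,x)-\sum_yp(y)\widehat g_t(p,y)\Big),\qquad
V^\alpha_t(p)=\sum_xp(x)Z^\alpha_t(p,x)^2,
\]
\[
A^\alpha_t=\sum_{s\le t}\E_s\big[Z^\alpha_s(p,x_s)-V^\alpha_s(p)\big],\qquad
\Phi_t=\sum_\alpha\tr\exp A^\alpha_t .
\]
The initial value $\Phi_0$ is polynomial in $D$ and $T$. Before forecasting in round $t$ we can evaluate
\[
F(p,x)=\frac1{\Phi_{t-1}}\sum_\alpha\tr\exp\big(A^\alpha_{t-1}+Z^\alpha_t(p,x)-V^\alpha_t(p)\big).
\]
Since $\|Z\|\le1$ and $V\succeq0$, we have $0\le F\le e$. Under $x\sim p$ the matrix $Z$ has mean zero. The
inequality $e^z\le1+z+z^2$ on $[-1,1]$ therefore gives $\ln\E e^Z\preceq\ln(I+V)\preceq V$. By the first
cited result,
\begin{equation}\label{eq:fair}
\sum_xp(x)F(p,x)\le1\qquad\text{for every }p\in\Dc .
\end{equation}

\emph{Step 2: the forecasts.}
Within round $t$, run exponential weights on $[D]$ for $n_\star$ steps. When its distribution is $w^j$, add
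the forecast $p^j=(1-1/T)w^j+\one/(DT)$ to the list, and feed it the gain vector $F(p^j,\cdot)$. By
\eqref{eq:fair} its gain in each step is at most $(1-1/T)^{-1}\le1+2/T$. Its average regret is at most
$e/(\sqrt8\,T)\le1/T$. Hence $\E_tF(p,x)\le1+3/T$ for every $x$. By convexity of $\tr\exp$,
\[
\Phi_t/\Phi_{t-1}\le\E_tF(p,x_t)\le1+3/T .
\]

Finite precision suffices. Round each $p^j$, before it is used, to a point of $\Dc$ within $\ell_1$ distance
$1/T$ whose entries have a common polynomially bounded denominator, and evaluate $F$ to within $1/T$. This
replaces $3/T$ by $O(1/T)$. The evaluation takes polynomial time because $\|A_t^\alpha\|\le2T$. Thus
$\Phi_T=O(\Phi_0)$, and $\lambda_{\max}(A^\alpha_T)\le\ln\Phi_T\le L$ for every $\alpha$.

\emph{Step 3: the rate.}
We have $V^\alpha_t(p)\preceq\eta^2\sum_xp(x)\widehat g_t(p,x)^2$. Writing $\sigma=\sigma(g)$, it follows
that $\|\res(g)\|\le\eta\sigma^2+L/\eta$ for every rate. Since $\sigma\le B\sqrt T$, some rate is at most
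$\sqrt L/\sigma$. The largest such rate has $\eta\sigma^2\le\sigma\sqrt L$ and
$L/\eta\le\max\{2BL,\,2\sigma\sqrt L\}$, which proves \eqref{eq:bern}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
(a) The first inequality is immediate. Put $u=\theta(x)/p(x)$. Since $\lev(p,x)/16<p(x)/8$ and
$\ln(1/8)<-2$,
\[
\psi_\theta(p,x)\le\max\{\ln u,-2\}\le2(\sqrt u-1).
\]
Averaging under $p$ gives $2\sum_x\sqrt{p(x)\theta(x)}-2=-h^2(p,\theta)$.

(b), (c) Let $\phi_v(z)=\ln\max\{z,v/16\}$. As a function of $\sqrt z$ it is $(8/\sqrt v)$-Lipschitz, so
\begin{equation}\label{eq:lip}
v\,(\phi_v(z)-\phi_v(z'))^2\le64(\sqrt z-\sqrt{z'})^2 .
\end{equation}
On $[1/(DT),1]$ it takes values in $[-L,0]$. For $v=\lev(p,x)$ we have
$\psi_q(p,x)=\phi_v(q(x))-\phi_v(p(x))$ and $p(x)\le v$, so \eqref{eq:lip} gives (b). For (c), take
$f_v(x)=\phi_v(\theta(x))-\phi_v(q(x))$ and sum \eqref{eq:lip} over $x$.
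\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Fix a level $v$. We use $p(x)\chi_v(p,x)\le v$ throughout.

\emph{An $\ell_1$ bound.}
Suppose the scalar $\chi_v$ is probed on a set $U$, and $|U|Dv\le w$ with $w\ge1$. The variance of this probe
is $m=\sum_{t\in U}\E_t\sum_xp(x)\chi_v(p,x)\le w$. For every $U'\subseteq U$, \eqref{eq:bern} gives
\begin{equation}\label{eq:light}
\|r_{U',v}\|_1\le\sum_{t\in U}\E_t\chi_v(p,x_t)+m=\res_U(\chi_v)+2m\le3\sqrt{wL}+2L+2w\le7Lw .
\end{equation}

\emph{Part (a).}
Partition the given set $I$ into dyadic intervals, with $b_\ell\le2b$ of each length $\ell$. Let $I_\ell$ be
the union of those of length $\ell$, and put $\lambda=\ell v$. There are at most $L$ lengths.

If $\lambda<D^{-1/2}$, apply \eqref{eq:light} with $w=\sqrt D$ to each interval. This gives
$\|r_{I_\ell,v}\|_1\le14Lb\sqrt D$.

If $\lambda\ge D^{-1/2}$, consider any dyadic $J$ of length $\ell$. The vector probe in (P2) has residual
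$r_{J,v}$ and variance at most $D\lambda$. The probe for a coordinate $y$ has residual $r_{J,v}(y)$ and
variance at most $\lambda$. Since $D\lambda\ge1$ and $\max\{1,\sqrt\lambda\}\le\lambda\sqrt D$,
\[
\|r_{J,v}\|_2\le3\sqrt{D\lambda L}+2L\le5L\sqrt{D\lambda},\qquad
\|r_{J,v}\|_\infty\le3\sqrt{\lambda L}+2L\le5L\lambda\sqrt D .
\]
The second bound shows that the exception in (P3) does not occur. The probe (P3) for $J,J'$ thus has residual
$\langle r_{J,v},r_{J',v}\rangle$ and variance at most $\lambda\|r_{J,v}\|_2^2\le25L^2D\lambda^2$. Therefore
\[
|\langle r_{J,v},r_{J',v}\rangle|\le15L^{3/2}\lambda\sqrt D+10L^2\lambda\sqrt D\le25L^2\lambda\sqrt D .
\]
Expanding the square and using $b_\ell\lambda=v|I_\ell|$,
\[
\|r_{I_\ell,v}\|_2^2\le25L^2\lambda\big(b_\ell D+b_\ell^2\sqrt D\big)\le50L^2\,v|I_\ell|\,(D+b\sqrt D).
\]

Now sum $\langle f,r_{I_\ell,v}\rangle$ over $\ell$. Use the $\ell_1$ bound in the first case, and the
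$\ell_2$ bound with $\sum_\ell\sqrt{|I_\ell|}\le\sqrt{L|I|}$ in the second. The result is
\[
\langle f,r_{I,v}\rangle\le\sqrt{50L^3v|I|(D+b\sqrt D)}\,\|f\|_2+14L^2b\sqrt D\,\|f\|_\infty .
\]

\emph{Part (b).}
Let $I=\{t\in H:c_t\in\mathcal C\}$. The sets $I_\ell=I\cap U_{H,\ell}$ partition $I$. Let $b_\ell$ be the
number of labels that occur in $I_\ell$. A label with $i$ occurrences in $I$ is counted only for $\ell\le i$,
so $\sum_\ell b_\ell\ell\le2|I|$. Each label occurs at most $\ell$ times in $U_{H,\ell}$, so
$|U_{H,\ell}|\le R\ell$. Again put $\lambda=\ell v$.

If $(D+R)\lambda<1$, then $|U_{H,\ell}|Dv\le RD\lambda\le D$, and \eqref{eq:light} gives
$\|r_{I_\ell,v}\|_1\le7LD$.

Otherwise let $M$ be the residual of the matrix probe in (P4). Both matrices in its variance are diagonal.
The one indexed by labels has entries at most $D\lambda$, and the one indexed by symbols has entries at most
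$R\lambda$. Hence $\|M\|\le5L\sqrt{(D+R)\lambda}$. The vector $r_{I_\ell,v}$ is a sum of $b_\ell$ distinct
rows of $M$, so
\[
\|r_{I_\ell,v}\|_2\le\sqrt{b_\ell}\,\|M\|\le5L\sqrt{v\,b_\ell\ell\,(D+R)} .
\]
Summing as before, with $\sum_\ell\sqrt{b_\ell\ell}\le\sqrt{2L|I|}$, gives
\[
\langle f,r_{I,v}\rangle\le\sqrt{50L^3v|I|(D+R)}\,\|f\|_2+7L^2D\,\|f\|_\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $\rho_t$ be the least number in $\{2,1,\frac12,\dots,2^{-\lceil\log_2T\rceil}\}$ that is at least
$\min_{q\in\mathcal L_t}h^2(q,\theta)$. The library only grows, so $\rho_t$ is nonincreasing. Thus $[T]$
splits into at most $L$ \emph{epochs}, the maximal intervals on which $\rho_t$ is constant. The last round
of an epoch contributes at most $\ln(DT)\le L$ to the sum.

Fix an epoch, with value $\rho$. Let $H$ be the epoch without its last round, and put
\[
I=S\cap H,\qquad \mathcal E=\sum_{t\in I}\E_t\,h^2(p,\theta).
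\]
Choose $q$ in the library at the start of the epoch with $h^2(q,\theta)\le\rho$. Any forecast $p$ from a
round $t\in H$ lies in $\mathcal L_{t+1}$, and $\rho_{t+1}=\rho$. So either $h^2(p,\theta)>\rho/2$ or
$\rho\le1/T$. In both cases $h^2(q,\theta)\le2h^2(p,\theta)+1/T$. Summing over $I$, and using
$h^2(p,q)\le2h^2(p,\theta)+2h^2(q,\theta)$, we get
\begin{equation}\label{eq:near}
|I|\,h^2(q,\theta)\le2\mathcal E+1,\qquad\sum_{t\in I}\E_t\,h^2(p,q)\le6\mathcal E+2 .
\end{equation}

\emph{Recognition.}
The set $I$ is a disjoint union of at most $b$ windows, and $q$ is stored throughout. Apply \eqref{eq:bern}
to (P1) on each window. Lemma~\ref{lem:clip}(b), Cauchy--Schwarz and \eqref{eq:near} give
\[
\res_I(\psi_q)\le24\sqrt{bL(6\mathcal E+2)}+2bL^2\le\frac{6\mathcal E+2}{12}+1730\,bL^2 .
\]

\emph{Estimation.}
There are at most $L$ levels. Balance, Lemma~\ref{lem:clip}(c) and \eqref{eq:near} give
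\[
\sum_v\langle f_v,r_{I,v}\rangle\le8L\sqrt{(2\mathcal E+1)W}+L^2W\le\frac{2\mathcal E+1}{4}+65L^2W .
\]

Substitute both bounds into \eqref{eq:split}. The terms in $\mathcal E$ cancel, so $I$ contributes at most
$1+1730\,bL^2+65L^2W$. Summing over the epochs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lab} and~\ref{thm:hid}]
Replace each law $\theta$ by $(1-1/T)\theta+\one/(DT)\in\Dc$. This lowers the comparator's log-likelihood by
at most $-T\ln(1-1/T)\le2$. Let $S_i$ be the set of rounds that use law $i$.

In the labelled model, $S_i$ is determined by a set of at most $R$ labels. By Lemma~\ref{lem:bal}(b),
Lemma~\ref{lem:one} applies with $b=R$ and $W=50L^3(D+R)$. Each law costs $O(L^6(D+R))$, which proves
Theorem~\ref{thm:lab}.

For Theorem~\ref{thm:hid}, $S_i$ is a union of $R_i$ intervals, where $\sum_iR_i\le R$. By
Lemma~\ref{lem:bal}(a), Lemma~\ref{lem:one} applies with $b=R_i$ and $W=50L^3(D+R_i\sqrt D)$. Law $i$ costs
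$O(L^6(D+R_i\sqrt D))$, and we sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose such a coder exists. We build a test that contradicts BPC. In case (i) put $n=R^3$, $G=1$ and
$k=\lfloor(R-1)/2\rfloor$. In case (ii) put $n=R$, $G=K-1$ and $k=\lfloor R/(2K)\rfloor$. In both cases
$Gk=\Theta(R)$, the number $n_0=n-(G-1)k$ lies in $[n/2,n]$, and $k=o(\sqrt{n_0})$. Set
\[
\kappa=\lfloor d^{1/2-\delta/2}\rfloor,\qquad s=\lceil\ln d\rceil,\qquad\gamma=\frac1{2s},\qquad
\tau=\frac{\kappa\gamma^2}8 .
\]
Then $D^{1/2-\delta}=o(\tau)$. The input is an $n_0\times d$ instance of BPC with planted size
$k\times\kappa$.

\emph{Step 1: add groups.}
Append $G-1$ groups of $k$ rows. Each group has ones on its own uniformly random set of $\kappa$ columns, and
independent fair bits elsewhere. Permute all $n$ rows uniformly at random. Under $H_1$ the planted rows of
the input form one more group, and the $G$ groups are exchangeable.

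\emph{Step 2: turn rows into blocks.}
Let $U$ be uniform on $\{\pm1\}^s$, and let $Q(\xi)=U(\xi)\prod_{i\le s}(1+\gamma\xi_i)$. Since
$(1+\gamma)^s\le2$, the function $2U-Q$ is a distribution, and rejection from $U$ samples it efficiently.
Independently replace each entry $1$ by a draw from $Q$, and each entry $0$ by a draw from $2U-Q$. A fair bit
becomes $s$ independent fair signs. A planted bit becomes $s$ independent signs of mean $\gamma$.

Identify the alphabet with $[d]\times\{\pm1\}$. For each row in turn, emit a block of $d$ symbols. For each
symbol, draw a column $j$ uniformly and emit $j$ with the next unused sign of that entry, or with $+1$ if
none is left. The probability that any entry runs out is at most $nd/(s+1)!=o(1)$.

Condition on the permutation, the groups and their column sets. Up to $o(1)$ in total variation, the sequence
then comes from a source that is uniform outside the groups, and has law
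\[
\theta_C(j,\xi)=\frac{1+\gamma\xi\,\one[j\in C]}{D}
\]
on the blocks of a group with column set $C$. We analyse this source in place of the emitted sequence. It has
at most $G+1=K$ laws, and in case (i) at most $2k+1\le R$ segments, so it belongs to the stated class.

\emph{Step 3: the test.}
Run the coder on the sequence, giving it the block boundaries in case (ii). For block $i$ let
$Y_i=\sum_{t\in\text{block }i}\ln(D\bar p_t(x_t))$. Declare $H_1$ if $Y_i\ge\tau$ for some block that came
from a row of the input.

Under $H_0$, each such block is uniform given the past and the coder's coins. Hence $\E e^{Y_i}=1$, and the
test errs with probability at most $ne^{-\tau}=o(1)$.

Under $H_1$, put $X_i=\sum_{t\in\text{block }i}\ln(D\theta_t(x_t))$, so that $\Reg_i=X_i-Y_i$ is the regret on
block $i$. For every block, $\E\Reg_i\ge0$, because it is a sum of expected relative entropies. Also
$\E e^{-\Reg_i}=1$, so the negative part of $\Reg_i$ has mean at most $1$.

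Choose $i$ uniformly among the planted blocks of the input. By exchangeability, given the source, $i$ is
uniform among all $Gk$ blocks in groups and is independent of the sequence. The redundancy guarantee
therefore gives $\E\Reg_i\le RD^{1/2-\delta}/(Gk)=O(D^{1/2-\delta})$. By Markov's inequality applied to the
positive part,
\[
\Pr(\Reg_i>\tau)\le\frac{O(D^{1/2-\delta})+1}{\tau}=o(1).
\]
On this block $X_i$ is a sum of $d$ independent terms. Pinsker's inequality gives
$\E X_i\ge\kappa\gamma^2/2=4\tau$, and $|\ln(1\pm\gamma)|\le2\gamma$ gives
$\operatorname{Var}X_i\le4\kappa\gamma^2=32\tau$. By Chebyshev's inequality,
$\Pr(X_i<2\tau)\le8/\tau=o(1)$. So $Y_i=X_i-\Reg_i\ge\tau$ with probability $1-o(1)$.

The test runs in polynomial time and both of its error probabilities tend to zero, contradicting BPC.
\end{proof}

\paragraph{Status of the proofs.}
Theorems~\ref{thm:lab} and~\ref{thm:hid} are unconditional. Beyond elementary facts, they use only the two
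published results quoted in the proof of Lemma~\ref{lem:bern}. Theorem~\ref{thm:hard} is a reduction whose
only unproved premise is BPC.

\end{document}
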